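# AN EXACT BANDWIDTH TEST FOR LIMITS OF CHANCE CONSTRAINED PROBLEMS SMOOTHED BY CENTERED KERNELS, AND A BARRIER AT FOUR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint probabilistic constraint with $m$ components can be approximated by integrating a kernel density estimator (KDE). A theorem of Schuster asserts, without a constraint qualification, that limits of convergent sequences of approximate solutions are optimal if the KDE converges uniformly. We determine when this conclusion holds. We consider problems that are continuous in a decision from a separable Banach space, a growing i.i.d. sample, a nonnegative centered kernel with finite variance, and deterministic bandwidths $h_N\to0$. Suppose that the distribution function of the constraint at one solution has a linear expansion with quadratic remainder. The conclusion holds for all such problems if and only if $\sum_k\exp(-c\min_{2^k\le N<2^{k+1}}Nh_N^4)=\infty$ for every $c>0$. For the Gaussian kernel, this test is compatible with uniform convergence of the KDE exactly when $m\le3$. For $m\ge4$ and probability levels of at least $0.9$, we give a Gaussian problem on which uniform convergence forces convergence to a non-optimal point, even with data-driven bandwidths. We also find the exact test for every other modulus of differentiability and, with diagonal bandwidths, for non-centered kernels.

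**Keywords.** Chance constraints; Kernel density estimation; Bandwidth selection; Law of the iterated logarithm; Constraint qualification.

**2020 Mathematics Subject Classification.** 90C15, 62G07, 60F15.

## 1. Introduction and Motivation

A probabilistic constraint requires a system of random inequalities to hold with a prescribed probability; see [1]. This probability is rarely available in closed form, so it is usually estimated from a sample. Kernel density estimation can make the estimate a smooth function of the decision. It has been used for this purpose in flow networks [2] and in optimal control [3].

The standard convergence theorems for sampled problems assume a constraint qualification: some solution must be a limit of strictly feasible points. See Pagnoncelli, Ahmed and Shapiro [4] for the empirical probability, and Peña-Ordieres, Luedtke and Wächter [5, Theorem 3.5] for a smoothed one. This assumption concerns the unknown probability function and can be hard to verify.

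Schuster [6, Theorem 3.2] states a result of a different kind. If the KDE converges uniformly and the *whole* sequence of approximate solutions converges, then its limit is claimed to be optimal. No constraint qualification is assumed, so convergence itself would certify optimality.

In this paper, we determine when such a certificate is valid. It is not valid in the generality stated in [6], but for some bandwidths it does hold without a constraint qualification. The reason is that a true solution only has to be feasible for *infinitely many* approximated problems. Whether this happens depends on a competition between the smoothing bias and the largest fluctuations of a random walk.

For nonnegative centered kernels, and for non-centered ones with diagonal bandwidths, we settle this competition by a series test that is necessary and sufficient. The bandwidths need not be monotone. Uniform convergence of the KDE requires large bandwidths, whereas the test requires small ones. For centered kernels and four or more constraints, the two requirements exclude each other.

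Several ingredients have precedents. The bias condition $Nh_N^4\to0$ and its conflict with good density estimation are familiar in statistics; see Bickel and Ritov [7]. Winter [8] proved iterated logarithm bounds for smoothed distribution functions. That smoothing can make a chance constraint conservative is observed in [5] and used deliberately in [3]. Blanchard and Jaffe [9] found an iterated logarithm threshold for the relaxation that keeps all Fréchet means in an empirical set of near-minimizers. Our Lemma 4.2 is a coarse form of the classical upper and lower class tests; see [10] for subsequences. For scalar deterministic bandwidths, necessary conditions like Lemma 4.5 go back to Deheuvels [11]. To our knowledge, neither the characterization of optimality of limits nor the resulting bound on the number of constraints was known.

Section 2 introduces the problems and the estimator. Section 3 states three theorems: the exact test, a Gaussian counterexample, and the critical numbers of constraints. Section 4.1 contains auxiliary lemmas, and Section 4.2 proves the theorems.

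## 2. Mathematical Modelling

Inequalities between vectors are componentwise, $|\cdot|$ is the Euclidean norm, $\mathbf 1=(1,\dots,1)$, and $t_\pm=\max\{\pm t,0\}$.

### 2.1. Optimization with probabilistic constraints

Fix $m\ge1$ and $\alpha\in(0,1)$. Let $\mathscr X$ be a nonempty closed subset of a separable Banach space, let $f:\mathscr X\to\mathbb R$ be continuous, and let $\xi$ be a random vector in $\mathbb R^d$. Let $g:\mathscr X\times\mathbb R^d\to\mathbb R^m$ be continuous in its first argument and measurable in its second. A *problem* is
$$
\min_{x\in\mathscr X} f(x)\quad\text{s.t.}\quad p(x):=\mathbb P(g(x,\xi)\le0)\ge\alpha. \tag{$\mathrm P_\infty$}
$$
We always assume that it has a solution, and we write $v$ for its optimal value.

A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. It satisfies
$$
\min\{1,\lambda\}\,\omega(t)\le\omega(\lambda t)\le\max\{1,\lambda\}\,\omega(t),\qquad \lambda,t\ge0. \tag{2.1}
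$$
A problem is *$\omega$-regular* if, for some solution $x^*$, the distribution function $F$ of $g(x^*,\xi)$ satisfies
$$
|F(t)-F(0)-\langle a,t\rangle|\le L|t|\,\omega(|t|),\qquad t\in\mathbb R^m, \tag{2.2}
$$
with some $a\in\mathbb R^m$ and $L<\infty$. Since $F$ is bounded, it suffices to check this near $0$. If $F$ is $C^2$ near $0$, then (2.2) holds with $\omega(t)=t$. The condition involves only one decision and is not a constraint qualification.

Our examples have the form
$$
\min_{x\in\mathbb R}x\quad\text{s.t.}\quad\mathbb P\big(\xi\le x^2(x-1)\mathbf 1\big)\ge\alpha, \tag{E}
$$
where the distribution function $F$ of $\xi\in\mathbb R^m$ satisfies
$$
F(-t\mathbf 1)<F(0)=\alpha<F(t\mathbf 1)\qquad\text{for all }t>0. \tag{2.3}
$$
The feasible set is then $\{0\}\cup[1,\infty)$, and the unique solution is $x^*=0$.

### 2.2. Kernel density estimation

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. A *kernel* is a probability density $K$ on $\mathbb R^m$ with finite second moment. It is *centered* if its mean is zero. The bandwidth matrices $H_N$ are symmetric and positive definite, and they are deterministic unless stated otherwise. Put
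$$
h_{N,i}:=\sqrt{(H_N)_{ii}},\qquad h_N:=\sqrt{\operatorname{tr}H_N}.
$$
We always assume $h_N\to0$. As in [6], the KDE and the estimated probability are
$$
\rho_{N,x}(z):=\frac1{N\sqrt{\det H_N}}\sum_{j=1}^NK\big(H_N^{-1/2}(z-g(x,\xi_j))\big),\qquad p_N(x):=\int_{(-\infty,0]^m}\rho_{N,x}(z)\,dz.
$$
The approximated problem is
$$
\min_{x\in\mathscr X}f(x)\quad\text{s.t.}\quad p_N(x)\ge\alpha, \tag{$\mathrm P_N$}
$$
and $v_N$ is its infimum. A problem has the *limit property* if the following holds almost surely: whenever $x_N$ solves $(\mathrm P_N)$ for all large $N$ and $(x_N)$ converges, its limit solves $(\mathrm P_\infty)$. This is the conclusion of [6, Theorem 3.2].

Let $U$ have density $K$ and be independent of the sample. Set $Z_N:=H_N^{1/2}U$, so that $|Z_{N,i}|\le h_{N,i}|U|$. If $F_N$ is the empirical distribution function of a sample in $\mathbb R^m$, then its KDE has the distribution function
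$$
\widehat F_N(t)=\mathbb E_UF_N(t-Z_N), \tag{2.4}
$$
where $\mathbb E_U$ integrates over $U$ only. For the sample $g(x,\xi_j)$, we have $p_N(x)=\widehat F_N(0)$.

We call $(K,(H_N))$ *uniformly consistent* if the KDE converges uniformly, almost surely, for every uniformly continuous density. We call it *$L^1$-consistent* if the KDE converges in $L^1$, almost surely, for every density. For the Gaussian kernel and multiples of the identity matrix, $Nh_N^m/\log N\to\infty$ implies uniform consistency [12], and $Nh_N^m\to\infty$ implies $L^1$-consistency [13].

## 3. Main Results

Divide the indices $1,\dots,m$ into
$$
I_+:=\{i:\mathbb EU_i>0\},\qquad I_-:=\{i:U_i\le0\text{ a.s.}\},\qquad I_0:=\{1,\dots,m\}\setminus(I_+\cup I_-).
$$
For a modulus $\omega$, put
$$
b_N:=\sum_{i\in I_+}h_{N,i}+\sum_{i\in I_0}h_{N,i}\,\omega(h_{N,i}).
$$
If $K$ is centered, every index lies in $I_0$ and $b_N\asymp h_N\omega(h_N)$. If in addition $\omega(t)=t$, then $b_N=h_N^2$. The bandwidth test is
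$$
\sum_{k\ge1}\exp\Big(-c\min_{2^k\le N<2^{k+1}}Nb_N^2\Big)=\infty\qquad\text{for every }c>0. \tag{T}
$$

**Theorem 3.1.** *Suppose that $K$ is centered or that all $H_N$ are diagonal. For every $m$, $\alpha$ and modulus $\omega$, the following are equivalent.*

*(i) The test (T) holds.*

*(ii) Every $\omega$-regular problem satisfies $\liminf_Nv_N\le v$ almost surely.*

*(iii) Every $\omega$-regular problem has the limit property.*

*If (T) fails, there is an $\omega$-regular instance of (E), with a continuous and compactly supported density, whose approximate solutions converge almost surely to the non-optimal point $1$.*

**Theorem 3.2.** *Let $0.9\le\alpha<1$ and $\sigma>0$. Define $z$ by $\Phi(z)^m=\alpha$, where $\Phi$ is the standard normal distribution function. Consider (E) with $\xi\sim\mathscr N(-\sigma z\mathbf 1,\sigma^2I)$, and let $x_N$ be the unique solution of $(\mathrm P_N)$.*

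*(a) Let $m\ge4$. With probability one, the following holds simultaneously for all centered kernels and all sequences $H_N\to0$: if the KDE converges uniformly to the true density, then $x_N\to1$. This remains true for any dependence between the i.i.d. samples used for different $N$.*

*(b) Let $m\ge1$, let $K$ be centered, and let $(H_N)$ be deterministic. Take $b_N=h_N^2$. If (T) fails and $\sigma$ is sufficiently small, then $x_N\to1$ almost surely. If (T) holds, then $(x_N)$ diverges almost surely for every $\sigma$.*

**Theorem 3.3.**

*(a) Let $K$ be centered and $\omega(t)=t^{s-1}$ with $1<s\le2$. The limit property for all $\omega$-regular problems is incompatible with uniform consistency if $m\ge2s$, and with $L^1$-consistency if $m>2s$. For the Gaussian kernel, compatible bandwidths exist in all remaining cases.*

*(b) Let $K$ be centered and $(K,(H_N))$ uniformly consistent. The limit property holds for all problems in which each $g(x,\xi)$ has a uniformly continuous density if and only if $m=1$ and*
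$$
\sum_{k\ge1}\exp\Big(-c\min_{2^k\le N<2^{k+1}}Nh_N^2\Big)=\infty\qquad\text{for some }c>0. \tag{3.1}
$$

*(c) Let $m\ge4$ and $\omega(t)=t$. Let $K$ be any kernel, let the $H_N$ be multiples of the identity, and assume uniform consistency. The limit property holds for all $\omega$-regular problems if and only if $K=0$ almost everywhere outside $(-\infty,0]^m$.*

The first theorem takes a simple form for regular bandwidths. If $Nb_N^2/\log\log N$ has a limit in $[0,\infty]$, then (T) holds exactly when that limit is zero. For a centered kernel and $\omega(t)=t$, this means
$$
h_N=o\big((\log\log N/N)^{1/4}\big).
$$
Thus $h_N=N^{-a}$ passes if and only if $a\ge1/4$. The usual density bandwidth $N^{-1/(m+4)}$ fails for every $m$, whereas the distribution function bandwidth $N^{-1/3}$ of [14] passes.

The second theorem shows that more smoothness cannot weaken the test for centered kernels, since its data are analytic. In (E), the estimators $\rho_{N,x}$ are translates of each other, so uniform convergence for one $x$ gives it for all $x$. The objective is linear and increasing, and all approximated problems are solvable. Part (a) therefore contradicts [6, Theorem 3.2] as stated. The step that fails is [6, Lemmas 4.2 and 4.3]: the relation $p_N(0)\to\alpha$ does not produce feasible points of $(\mathrm P_N)$ near $0$. Problem (E) also satisfies the uniqueness and growth assumptions of [6, Theorem 3.3], so the divergence in part (b) contradicts that statement. The null set in (a) does not depend on $(H_N)$. Hence (a) covers data-driven bandwidths that tend to zero and are the same for all $x$.

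The third theorem gives the number of constraints up to which [6, Theorem 3.2] can be repaired by the choice of bandwidth. For the Gaussian kernel, this number is one if the densities are only uniformly continuous, and three if (2.2) holds with a quadratic remainder. In the latter case, it becomes four if only $L^1$-convergence of the KDE is required. Part (c) identifies the kernels that avoid this barrier with scalar bandwidths. They are those that can only relax the empirical constraint.

## 4. Proof of the Main Results

Constants $c,C>0$ do not depend on $N$ and may change from line to line. Put $J:=I_+\cup I_0$. By (2.1) and $h_N\to0$, we have $b_N\to0$ and
$$
h_{N,i}^2+h_{N,i}\,\omega(h_{N,i})\le Cb_N\qquad(i\in J). \tag{4.1}
$$

### 4.1. Auxiliary lemmas

**Lemma 4.1.** *Almost surely, if $x_N$ is feasible for $(\mathrm P_N)$ for all large $N$ and $x_N\to\bar x$, then $\bar x$ is feasible for $(\mathrm P_\infty)$.*

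*Proof.* Take a countable base of nonempty relatively open subsets of $\mathscr X$. For $B$ in this base, put $g_i^B(\xi):=\inf_{x\in B}g_i(x,\xi)$. This function is measurable by continuity and separability. For $x\in B$ and $t>0$,
$$
p_N(x)\le\frac1N\#\{j\le N:g^B(\xi_j)\le t\mathbf 1\}+\mathbb P(|Z_N|>t).
$$
The strong law of large numbers holds simultaneously for all $B$ and all rational $t>0$. On that event, $\mathbb P(g^B(\xi)\le t\mathbf 1)\ge\alpha$ whenever $\bar x\in B$.

Choose decreasing base sets $B_n$ that shrink to $\bar x\in\mathscr X$. The events $\{g^{B_n}(\xi)\le\mathbf 1/n\}$ decrease to $\{g(\bar x,\xi)\le0\}$. Hence $p(\bar x)\ge\alpha$. □

**Lemma 4.2.** *Let $S_N=\sum_{j\le N}(B_j-\alpha)$ with independent Bernoulli$(\alpha)$ variables $B_j$.*

*(a) If (T) holds, then for every $M>0$, almost surely, $S_N\ge M(Nb_N+\sqrt N)$ infinitely often. The same holds for $-S_N$.*

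*(b) If (T) fails, then $\sqrt Nb_N\to\infty$. Moreover, there is $M$, depending only on $(b_N)$, such that almost surely $|S_N|\le MNb_N$ for all large $N$.*

*Proof.* Let $\beta_k$ be the minimum in (T), attained at $N_k$.

(b) Choose $c$ with $\sum_ke^{-c\beta_k}<\infty$. Then $\beta_k\to\infty$. Hoeffding's maximal inequality [15] states that $\mathbb P(\max_{N\le n}|S_N|\ge t)\le2e^{-2t^2/n}$. Thus
$$
\mathbb P\Big(\max_{N\le2^{k+1}}|S_N|\ge\sqrt{c\,2^k\beta_k}\Big)\le2e^{-c\beta_k}.
$$
For $2^k\le N<2^{k+1}$, we have $2^k\beta_k\le N^2b_N^2$. The Borel–Cantelli lemma gives the claim with $M=\sqrt c$.

(a) We may assume $M\ge1$. Define
$$
A_k:=\big\{S_{N_k}-S_{2^{k-1}}\ge M\sqrt{N_k}\,(\sqrt{\beta_k}+1)\big\},\qquad G_k:=\{S_{2^{k-1}}\ge0\}.
$$
On $A_k\cap G_k$, the required inequality holds at $N_k$.

The normal approximation to binomial tails [16, Chapter VII] gives
$$
\mathbb P\big(S_n\ge t\sqrt{n\alpha(1-\alpha)}\big)\sim1-\Phi(t)
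$$
uniformly for $0\le t\le n^{1/7}$. The increment in $A_k$ has at least $N_k/2$ terms. Hence there are $c_0>0$ and $c_1\ge1$ with $\mathbb P(A_k)\ge c_0e^{-c_1\beta_k}$ for all large $k$ such that $\beta_k\le k$. The indices with $\beta_k>k$ contribute a finite amount to $\sum_k e^{-c_1\beta_k}$. By (T), therefore, $\sum\mathbb P(A_k)$ diverges along the even or along the odd indices. We restrict $k$ to that class.

The events $A_k$ now involve disjoint sets of variables, so infinitely many occur almost surely. Also, $G_k$ is independent of $(A_l)_{l\ge k}$, and $\mathbb P(G_k)\ge1/3$ for large $k$. As in the Feller–Chung lemma [17], decompose according to the last $k\in[k_0,k_1]$ for which $A_k$ occurs. For large $k_0$, this gives
$$
\mathbb P\Big(\bigcup_{k_0\le k\le k_1}(A_k\cap G_k)\Big)\ge\frac13\,\mathbb P\Big(\bigcup_{k_0\le k\le k_1}A_k\Big).
$$
Let $k_1\to\infty$ and then $k_0\to\infty$. The event in (a) has probability at least $1/3$. It is invariant under finite permutations of the $B_j$, so the Hewitt–Savage law gives probability one. For $-S_N$, replace $B_j$ by $1-B_j$. □

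**Lemma 4.3.** *Let $F$ satisfy (2.2), and let $F_N$ be the empirical distribution function of an i.i.d. sample from $F$. Let the random vectors $W_N$ be functions of $U$ with $\mathbb E|W_N|=O(\sqrt{b_N})$. Then, almost surely,*
$$
\mathbb E_UF_N(-W_N)=F_N(0)+\big[\mathbb EF(-W_N)-F(0)\big]+o(b_N+N^{-1/2}).
$$

*Proof.* Denote the sample by $Y_j$, and put $D_j:=\mathbb P_U(Y_j\le-W_N)-1_{\{Y_j\le0\}}$. For fixed $N$, these variables are i.i.d. and bounded by one in absolute value. Their mean is the expression in square brackets.

By (2.2) and boundedness, $|F(t)-F(0)|\le C|t|$ for all $t$. With a componentwise minimum, we get
$$
\mathbb ED_j^2\le\mathbb E|D_j|\le\mathbb E\big[F(-W_N)+F(0)-2F(\min\{-W_N,0\})\big]\le C\sqrt{b_N}.
$$
Bernstein's inequality and the Borel–Cantelli lemma yield, almost surely,
$$
\frac1N\sum_{j\le N}(D_j-\mathbb ED_j)=O\Big(b_N^{1/4}\sqrt{\frac{\log N}N}+\frac{\log N}N\Big).
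$$
For every $\varepsilon>0$, Young's inequality bounds the first term by $\varepsilon b_N+C_\varepsilon(\log N/N)^{2/3}$. This proves the claim. □

**Lemma 4.4.** *Consider (E) under (2.3), and form $F_N$ and $\widehat F_N$ from $\xi_1,\dots,\xi_N$. Then $(\mathrm P_N)$ has a unique solution $x_N$. It satisfies $x_N\le0$ if $\widehat F_N(0)\ge\alpha$, and $x_N>1$ otherwise. If $\|F_N-F\|_\infty\to0$, then $\limsup_Nx_N\le1$.*

*Proof.* Put $\gamma(x)=x^2(x-1)$, so that $p_N(x)=\widehat F_N(\gamma(x)\mathbf 1)$. The function $t\mapsto\widehat F_N(t\mathbf 1)$ is continuous and nondecreasing, with limits $0$ and $1$. Thus the feasible set is nonempty, closed and bounded below, and it has a least element.

Since $\gamma(0)=0$ and $\gamma\le0$ on $(-\infty,1]$, the two alternatives follow. For $x>1$ and $t=\gamma(x)/2>0$, formula (2.4) gives
$$
p_N(x)\ge F_N(t\mathbf 1)-\mathbb P_U(|Z_N|>t)\longrightarrow F(t\mathbf 1)>\alpha.
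$$
Hence $x_N\le x$ for large $N$. □

**Lemma 4.5.** *Let $\rho$ be a bounded continuous density on $\mathbb R^m$. For each $N$, take an i.i.d. sample of size $N$ from $\rho$, and denote its KDE by $\rho_N$. With probability one, for all kernels and all sequences $H_N\to0$,*
$$
\|\rho_N-\rho\|_\infty\to0\quad\Longrightarrow\quad Nh_N^m/\log N\to\infty.
$$

*Proof.* We show that the sample leaves holes which the kernel has to fill.

Fix a sufficiently small rational $\eta>0$. Since $\rho$ is continuous and $\inf\rho=0$, there is a cube of some half-side $2\delta$ on which $\eta\le\rho\le2\eta$. Define $r=r_N$ by
$$
r^m=\frac{\log N}{4\eta N}.
$$
For large $N$, the concentric cube of half-side $\delta$ contains at least $(\delta/r)^m$ disjoint cubes of side $r$. Each of them contains no sample point with probability at least
$$
\Big(1-\frac{\log N}{2N}\Big)^N\ge\frac1{2\sqrt N}.
$$
Multinomial counts are negatively associated [18]. Hence the probability that all these cubes are occupied is at most the product of the individual probabilities, and so at most $\exp(-(\delta/r)^m/(2\sqrt N))$. This bound is summable. Almost surely, for every such $\eta$ and all large $N$, one of the cubes, say $Q$, is empty. This event involves neither the kernel nor the bandwidths.

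Assume now that $\|\rho_N-\rho\|_\infty\to0$. Let $Q'$ be concentric with $Q$ and have side $r/2$. Let $\nu_N$ be the empirical measure, and put $\tau_N:=\mathbb P_U(|Z_N|_\infty\ge r/4)$. We claim that $\tau_N\ge2^{-m}/13$ for large $N$.

We may assume $\tau_N\le1/2$. Each sample point in $Q'+y$ then sends at least half of its mass into $Q+y$, so
$$
\nu_N(Q'+y)\le2\int_{Q+y}\rho_N\qquad(y\in\mathbb R^m).
$$
For $|y|_\infty<r/4$, the left side is zero. For $|y|_\infty\le\delta$ and large $N$, the right side is at most $6\eta r^m$. Therefore
$$
\frac\eta2\Big(\frac r2\Big)^m\le\int_{Q'}\rho_N=\mathbb E_U\nu_N(Q'-Z_N)\le6\eta r^m\tau_N+2\|\rho_N\|_\infty r^m\,\mathbb P_U(|Z_N|_\infty>\delta).
$$
The last term is $o(r^m)$, which proves the claim.

Markov's inequality gives $\tau_N\le16h_N^2\,\mathbb E|U|^2/r^2$. Hence $h_N\ge cr$ for large $N$, where $c$ depends only on $m$ and $K$. Thus $\liminf_NNh_N^m/\log N\ge c^m/(4\eta)$. Let $\eta\to0$. □

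### 4.2. Proof of the main results

*Proof of Theorem 3.1.* **(i) ⇒ (ii).** Let $x^*$ and $F$ be as in (2.2), and form $F_N$ from the sample $g(x^*,\xi_j)$. Define
$$
W_{N,i}:=\begin{cases}Z_{N,i},&i\in I_+,\\ Z_{N,i}-\mathbb EZ_{N,i},&i\in I_0,\\ 0,&i\in I_-.\end{cases}
$$
If $K$ is centered, then $W_N=Z_N$. If $H_N$ is diagonal, then $Z_{N,i}=h_{N,i}U_i$, so $W_N\ge Z_N$. In both cases,
$$
p_N(x^*)\ge\mathbb E_UF_N(-W_N)\qquad\text{and}\qquad|\mathbb EW_N|\le Cb_N.
$$
For $i\in J$, we have $|W_{N,i}|\le h_{N,i}(|U|+\mathbb E|U|)$. From (2.1), (4.1) and $\mathbb E|U|^2<\infty$, we obtain $\mathbb E|W_N|\le C\sqrt{b_N}$ and
$$
\mathbb E\big[|W_N|\,\omega(|W_N|)\big]\le m\sum_{i\in J}\mathbb E\big[|W_{N,i}|\,\omega(|W_{N,i}|)\big]\le Cb_N.
$$
Thus (2.2) gives $|\mathbb EF(-W_N)-F(0)|\le Cb_N$. By Lemma 4.3, there is a deterministic $C$ such that, almost surely for large $N$,
$$
\big|\mathbb E_UF_N(-W_N)-F_N(0)\big|\le C(b_N+N^{-1/2}). \tag{4.2}
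$$
If $F(0)>\alpha$, it follows that $p_N(x^*)>\alpha$ for all large $N$. If $F(0)=\alpha$, then $N(F_N(0)-\alpha)$ is the random walk of Lemma 4.2. Part (a) of that lemma with $M>C$ gives $p_N(x^*)>\alpha$ infinitely often. In either case, $v_N\le v$ infinitely often.

**(ii) ⇒ (iii).** The limit $\bar x$ of a convergent sequence of solutions is feasible by Lemma 4.1. By continuity, $f(\bar x)=\lim_Nv_N\le v$.

**(iii) ⇒ (i).** Suppose that (T) fails. Then $J\ne\emptyset$. We construct the instance of (E) announced in the theorem.

*Step 1: the distribution.* Put $w(t):=\int_0^t\omega(u)\,du$. This function is convex, and $t\omega(t)/2\le w(t)\le t\omega(t)$. For a constant $\Lambda\ge1$ to be chosen later, define
$$
\psi_i(t):=\Lambda t\quad(i\in I_+),\qquad\psi_i(t):=t_+^2-\Lambda w(t_-)\quad(i\in I_0).
$$
These functions are $C^1$ and strictly increasing, and they vanish at $0$. Choose $\delta\in(0,1)$ such that $|\psi_i|\le1/m$ and $\alpha^{1/|J|}e^{\psi_i}<1$ on $[-\delta,\delta]$.

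For $i\in J$, extend $\alpha^{1/|J|}e^{\psi_i}$ from this interval to a distribution function with a continuous, compactly supported density. For $i\in I_-$, take a continuous density supported in $[-2,-1]$. Let $\xi$ have independent components with these laws. Then
$$
F(t)=\alpha\exp\Big(\sum_{i\in J}\psi_i(t_i)\Big)\quad\text{if }|t_i|\le\delta\ (i\in J)\text{ and }t_i\ge-1\ (i\in I_-). \tag{4.3}
$$
In particular, (2.2) and (2.3) hold.

*Step 2: the bias.* Put $y_N:=\sum_{i\in J}\psi_i(-Z_{N,i})$. By (2.1) and (4.1),
$$
|y_N|\le C_\Lambda b_N(1+|U|^2).
$$
Let $E_N:=\{|U|\max_{i\in J}h_{N,i}\le\delta\}$. On $E_N$, we have $|y_N|\le1$, and (4.3) gives
$$
F(-Z_N)=\alpha e^{y_N}\le\alpha(1+y_N+y_N^2).
$$
By dominated convergence, each of
$$
\mathbb E[y_N^2;E_N]\le\mathbb E\big[|y_N|\min\{1,|y_N|\}\big],\qquad\mathbb E[|y_N|;E_N^c],\qquad\mathbb P(E_N^c)\le C\delta^{-2}b_N\,\mathbb E[|U|^2;E_N^c]
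$$
is $o(b_N)$. Hence $\mathbb EF(-Z_N)\le\alpha+\alpha\,\mathbb Ey_N+o(b_N)$.

There is $\kappa\in(0,1]$ with $\mathbb E(Z_{N,i})_+\ge\kappa h_{N,i}$ for all $i\in I_0$ and all $N$. For diagonal bandwidths, this follows from $\mathbb P(U_i>0)>0$. For a centered kernel, the function $e\mapsto\mathbb E\langle e,U\rangle_+=\frac12\mathbb E|\langle e,U\rangle|$ has a positive minimum on the unit sphere, and the $i$-th row of $H_N^{1/2}$ has norm $h_{N,i}$.

Jensen's inequality and (2.1) now give, for $i\in I_0$,
$$
\mathbb E\psi_i(-Z_{N,i})\le h_{N,i}^2\,\mathbb E|U|^2-\Lambda w(\kappa h_{N,i})\le h_{N,i}^2\,\mathbb E|U|^2-\tfrac12\Lambda\kappa^2h_{N,i}\,\omega(h_{N,i}).
$$
For $i\in I_+$, this expectation equals $-\Lambda h_{N,i}\mathbb EU_i$. Consequently,
$$
\mathbb EF(-Z_N)\le\alpha+(C_0-c_0\Lambda+o(1))\,b_N, \tag{4.4}
$$
where $c_0,C_0>0$ do not depend on $\Lambda$.

*Step 3: the solutions.* Replacing the coordinates of $Z_N$ in $I_-$ by zero changes neither $F(-Z_N)$ nor $F_N(-Z_N)$. By (4.1), Lemma 4.3 applies to the resulting vector. Together with (4.4) and Lemma 4.2(b), it gives, almost surely,
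$$
\widehat F_N(0)\le\alpha+(M+C_0-c_0\Lambda+o(1))\,b_N.
$$
Choose $\Lambda>(M+C_0)/c_0$. Then $\widehat F_N(0)<\alpha$ for all large $N$. Lemma 4.4 and the Glivenko–Cantelli theorem give $x_N\to1$, whereas the only solution of (E) is $0$. □

*Proof of Theorem 3.2.* Here $F(t)=\prod_i\Phi(z+t_i/\sigma)$. It satisfies (2.3), and it satisfies (2.2) with $\omega(t)=t$.

Write $\varphi=\Phi'$. The matrix $\sigma^2\nabla^2F(0)$ has diagonal entries $-z\varphi(z)\Phi(z)^{m-1}$ and off-diagonal entries $\varphi(z)^2\Phi(z)^{m-2}$. Its largest eigenvalue is
$$
-\varphi(z)\Phi(z)^{m-2}\big[z\Phi(z)-(m-1)\varphi(z)\big].
$$
Since $\Phi(z)\ge0.9$, we have $z>1$. Also, $m(1-\Phi(z))\le-\log\alpha<0.11$. The Mills ratio bound $\varphi(z)\le(z+1/z)(1-\Phi(z))$ gives $m\varphi(z)\le0.22z<z\Phi(z)$. So the Hessian is negative definite.

Let $K$ be centered. Its covariance matrix is positive definite, so $\mathbb E_U|Z_N|^2\ge ch_N^2$. The remainder in the second-order Taylor expansion of $F$ at $0$ is at most $C_\sigma|t|^2\min\{1,|t|\}$. By dominated convergence, its expectation at $t=-Z_N$ is $o(h_N^2)$. Hence, for every sequence $H_N\to0$ and all large $N$,
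$$
\mathbb E_UF(-Z_N)\le\alpha-\lambda\sigma^{-2}h_N^2, \tag{4.5}
$$
where $\lambda>0$ depends only on $m$, $\alpha$ and $K$.

(a) Kiefer's inequality [19] gives $\mathbb P(\sqrt N\|F_N-F\|_\infty>t)\le C_me^{-t^2}$. Thus $\|F_N-F\|_\infty=O(\sqrt{\log N/N})$ almost surely, whatever the dependence between different $N$. We work on the intersection of this event with the event of Lemma 4.5.

If the KDE converges uniformly, then $Nh_N^m/\log N\to\infty$. Since $m\ge4$ and $h_N\to0$, this implies $\sqrt{\log N/N}=o(h_N^2)$. By (2.4) and (4.5),
$$
\widehat F_N(0)\le\mathbb E_UF(-Z_N)+\|F_N-F\|_\infty<\alpha
$$
for all large $N$. Lemma 4.4 gives $x_N\to1$.

(b) Suppose that (T) fails. Lemma 4.2(b), Lemma 4.3 and (4.5) give, almost surely,
$$
\widehat F_N(0)\le\alpha+(M-\lambda\sigma^{-2}+o(1))\,h_N^2.
$$
For $\sigma^2<\lambda/M$, Lemma 4.4 gives $x_N\to1$.

Suppose that (T) holds. Inequality (4.2) applies with $W_N=Z_N$. By Lemma 4.2(a), the difference $\widehat F_N(0)-\alpha$ takes each sign infinitely often. By Lemma 4.4, both $x_N\le0$ and $x_N>1$ occur infinitely often. □

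*Proof of Theorem 3.3.* (a) Here $Nb_N^2\asymp Nh_N^{2s}$. By Theorem 3.1, it suffices to examine (T).

If $m\ge2s$, uniform consistency and Lemma 4.5 imply $Nb_N^2/\log N\to\infty$. So (T) fails.

Next, choose $R$ with $\mathbb P(|U|\le R)\ge1/2$. The union of the balls of radius $Rh_N$ around the sample points has KDE mass at least $1/2$ and volume at most $CNh_N^m$. Convergence in $L^1$ to a bounded density therefore forces $\liminf_NNh_N^m>0$. If $m>2s$, this gives $Nb_N^2\ge cN^{1-2s/m}$, and (T) fails.

For the Gaussian kernel, take $H_N=h_N^2I/m$ and use the consistency results quoted in Section 2.2. If $m<2s$, then $h_N=N^{-1/(2s)}$ is consistent in both senses, and $Nb_N^2$ is bounded. If $m=2s$, choose $Nh_N^m=\sqrt{\log\log N}$ for large $N$. This choice is $L^1$-consistent, and the minimum in (T) is $O(\sqrt{\log k})$. In both cases, (T) holds.

(b) Suppose that $m=1$ and that (3.1) holds. A uniformly continuous density is bounded and has a concave modulus of continuity $\omega$. Hence each problem under consideration is $\omega$-regular for some $\omega$. Since $b_N=h_N\omega(h_N)=o(h_N)$, condition (3.1) implies (T), and Theorem 3.1 applies.

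If $m\ge2$, Lemma 4.5 gives $Nh_N^2/\log N\to\infty$, so (3.1) fails. It remains to find a counterexample whenever (3.1) fails.

Let $\beta_k$ now denote the minimum in (3.1). Since $\sum_ke^{-c\beta_k}<\infty$ for every $c>0$, a diagonal choice gives numbers $c_k\in(0,1]$ with $c_k\to0$ and $\sum_ke^{-c_k\beta_k}<\infty$. Put
$$
t_k:=\min_{2^k\le N<2^{k+1}}h_N,\qquad\chi(t):=\sup\big(\{0\}\cup\{\sqrt{c_k}:t_k\le t\}\big).
$$
Every $t_k$ is positive, so $\chi(t)\to0$ as $t\to0$. As $\chi$ is bounded, its least concave majorant $\omega$ is a modulus. For this modulus, $b_N\ge h_N\omega(h_N)/m$, and hence
$$
\min_{2^k\le N<2^{k+1}}Nb_N^2\ge c_k\beta_k/m^2.
$$
Thus (T) fails with $c=m^2$. The counterexample of Theorem 3.1 has a continuous, compactly supported density. All $g(x,\xi)$ in that example therefore have uniformly continuous densities.

(c) If $K$ is concentrated on $(-\infty,0]^m$, then $b_N=0$ and (T) holds. Otherwise $J\ne\emptyset$, and (4.1) with $h_{N,i}^2=h_N^2/m$ gives $b_N\ge ch_N^2$. Lemma 4.5 and $m\ge4$ then imply $Nb_N^2/\log N\to\infty$, so (T) fails. Theorem 3.1 completes the proof. □

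## 5. Conclusions

For nonnegative kernels that are centered or used with diagonal bandwidths, convergence of the approximate solutions certifies optimality on all $\omega$-regular problems exactly when the bandwidths pass (T). Accuracy of the density estimate does not provide this certificate. With a centered kernel and at least four constraints, uniform consistency rules it out. One must then assume more about the problem, give up uniform consistency, or relax the sampled constraint, for example by a kernel supported in the negative orthant.

Our counterexamples violate the constraint qualification of [4, 5], so they do not conflict with those results. We have not treated signed kernels of higher order, or non-centered kernels combined with non-diagonal bandwidths. In both cases the bias terms can cancel, and the exact test remains to be found.
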